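# Optimal Distribution-Dependent Rates for Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-distribution learning (MDL), a learner spreads $T$ samples over $k$ distributions and seeks a classifier whose worst-case accuracy matches the best in a given class. Hanashiro and Jaillet studied the regret when the distributions stay fixed as $T$ grows, and obtained exponential rates for finite classes. We determine the optimal rate for every class of binary classifiers. For $k\ge2$ it is exponential, nearly exponential, of order $\sqrt{k\log k/T}$, or arbitrarily slow. The third case includes thresholds and halfspaces. There the optimal leading constant lies between two explicit numbers that differ by a factor of two and do not depend on the class, so the VC dimension disappears from the rate. For large $k$ the optimal regret is $(1+o(1))\sqrt{k\log k/(2T)}$. Non-adaptive strategies that return a deterministic classifier need asymptotically four times as many samples, and adaptive sampling alone saves at least a factor of two.

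## 1 Introduction

A classifier deployed on several populations is often judged by the one it serves worst. Given distributions $Q_1,\dots,Q_k$ and a class $\mathcal A$, let $\mu_i(a)$ be the accuracy of $a$ on $Q_i$. The distributionally robust objective is

$$
\mu^*:=\sup_{a\in\mathcal A}\Big\{\mu_{\rm DR}(a):=\min_{i\le k}\mu_i(a)\Big\}.\tag{DR}
$$

In *multi-distribution learning (MDL)*, the learner pursues this objective while choosing the source of each of its $T$ samples.

Most guarantees for MDL are minimax, so the hard instance may change with $T$. Hanashiro and Jaillet [HJ23] proposed fixing the instance instead. For finite $\mathcal A$ they proved exponential regret bounds in terms of suboptimality gaps, and they compared uniform and adaptive sampling through these upper bounds. An infinite class need not have a gap, and their extension by covering leaves an additive approximation error.

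Three questions remain. Which rates are possible on fixed instances? How do they scale with the number of distributions? How much does adaptive sampling help?

### 1.1 Main results

Let $m_k$ be the expected maximum of $k$ independent standard Gaussians, so that $m_k\sim\sqrt{2\log k}$. Each upper bound below is achieved by one strategy on every instance. Each lower bound holds on one fixed instance for infinitely many $T$.

**(i) Every class has one of four rates** (Theorem 5.2). The trees in the table are defined in Section 2.2.

| Class | $k=1$ [HM26] | $k\ge2$ (this paper) |
|---|---|---|
| Finite | $e^{-\Theta(T)}$ | $e^{-\Theta(T)}$ |
| Infinite, no infinite Littlestone tree | $e^{-o(T)}$ | $e^{-o(T)}$ |
| Infinite Littlestone tree, no infinite VCL tree | $o(T^{-1/2})$ | $\Theta\big(\sqrt{k\log k/T}\big)$ |
| Infinite VCL tree | arbitrarily slow | arbitrarily slow |

**(ii) The constant in the third row is dimension-free** (Theorems 3.4 and 5.1). For every such class and every $k\ge2$, the optimal coefficient of $T^{-1/2}$ lies between $\frac12m_k\sqrt k$ and $m_k\sqrt k$. The upper bound uses uniform sampling and also covers classes of infinite VC dimension. The lower bound allows adaptive sampling and already holds for thresholds on the line.

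**(iii) For large $k$ we find sharp constants, and adaptivity provably helps** (Corollary 5.3). Up to factors $1+o(1)$, the optimal coefficient is

- $\sqrt{2k\log k}$ for non-adaptive sampling and deterministic classifiers;
- at most $\sqrt{k\log k}$ for adaptive sampling and deterministic classifiers;
- $\sqrt{k\log k/2}$ for adaptive sampling and randomized classifiers.

**(iv) The upper bound in (ii) is attained by a proper learner for every VC class** (Section 6). It also holds for Lipschitz rewards on compact subsets of $\mathbb R^d$.

The main step is a reduction. We select a classifier $f_0$, called the *anchor*, near a simple optimum. Reward differences between $f_0$ and that optimum can then be estimated to accuracy $o(T^{-1/2})$, so only the $k$ numbers $\mu_i(f_0)$ remain uncertain at leading order. When $k=1$, this uncertainty cancels from every comparison. When $k\ge2$, it determines how the distributions should be balanced against each other.

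### 1.2 Related work

The minimax sample complexity of MDL is $\tilde\Theta((d+k)/\epsilon^2)$ for VC dimension $d$ and randomized classifiers [HJZ22, Pen24, ZZC+24]. Proper learners can require $\Omega(dk/\epsilon^2)$ samples [ZZC+24]. Refined bounds are known under gaps [HJ23], sparsity of the active groups [NMG24], and bounded label noise [HSJ26]. We make no assumption on the distributions.

Rates on fixed instances are also called *universal* rates. For one distribution, Bousquet, Hanneke, Moran, van Handel and Yehudayoff [BHM+21] classified them in the realizable case, and we use their learners as black boxes. The closest work is the agnostic classification of Hanneke and Moran [HM26]. The first and last rows of our table follow from known results, as does the lower bound in the second. The upper bound in the second row and everything in the third are new. In the realizable case, the optimal constant grows with a dimension of the class [BHM+23], in contrast with (ii).

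We borrow several techniques. Running a realizable learner on all labelings of a sample comes from [HKLM22] and is used for universal rates in [HM26]. Encoding a labeling by a learner's mistakes comes from [BPS09], and voting over blocks from [BHM+21]. Extracting a fixed hard instance by Fatou's lemma follows [AL98, BHM+21]. In Section 4, using each estimate once and then replacing it is inspired by [KTH22], and the posterior sampling identity is the one used in [RV14].

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. The average of the coordinates of a vector $\theta$ is $\bar\theta$. Ties are broken in a fixed order.

### 2.1 Multi-distribution learning

Fix $k\ge2$ and a class $\mathcal A\subset\{0,1\}^{\mathcal X}$ with $|\mathcal A|\ge2$.

**Assumption 1 (Measurability).** As in [BHM+21], $\mathcal X$ is Polish and $\mathcal A$ has a jointly Borel parametrization by a Polish space. Strategies are universally measurable.

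An *instance* is a tuple $\mathcal U=(Q_1,\dots,Q_k)$ of distributions on $\mathcal X\times\{0,1\}$. A *decision* is a function $f:\mathcal X\to[0,1]$, read as the probability of predicting $1$. It is *pure* if it is binary-valued. Its reward, expected rewards and gap are

$$
r(f,(x,y))=1-|f(x)-y|,\qquad \mu_i(f)=\mathbb E_{Z\sim Q_i}r(f,Z),\qquad \Delta(f)=(\mu^*-\mu_{\rm DR}(f))_+ .
$$

Given a budget $T$, a *strategy* draws at most $T$ samples, choosing the source of each from the past and its own randomness. It then outputs a decision $A_T$, whose *simple regret* is $\mathbb E\Delta(A_T)$. A strategy is *non-adaptive* if its $k$ sample sizes depend only on $T$. It is *proper* if $A_T\in\mathcal A$.

### 2.2 Complexity measures

An *infinite Littlestone tree* for $\mathcal A$ is an infinite complete binary tree with a point of $\mathcal X$ at each node. The two outgoing edges carry the labels $0$ and $1$, and every finite path from the root is realized by some $a\in\mathcal A$.

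An *infinite VCL tree* is defined in the same way, except that a node at depth $h$ carries $h+1$ points and has one outgoing edge for each of their labelings. Every infinite VCL tree contains an infinite Littlestone tree. Thresholds on $\mathbb N$ have neither kind of tree. Halfspaces in $\mathbb R^d$ have an infinite Littlestone tree but no infinite VCL tree.

The *optimal constant* of $\mathcal A$ is

$$
C(\mathcal A,k):=\inf_{\text{strategy}}\ \sup_{\mathcal U}\ \limsup_{T\to\infty}\sqrt T\,\mathbb E\Delta(A_T).
$$

Restricting to pure outputs defines $C^{\rm pure}$. Restricting further to non-adaptive sampling defines $C^{\rm na}$. Thus $C\le C^{\rm pure}\le C^{\rm na}$.

### 2.3 Algorithmic tools

We use the pseudometric

$$
\delta(f,g):=\max_i\mathbb E_{Z\sim Q_i}|r(f,Z)-r(g,Z)|,
$$

for which each $\mu_i$ is $1$-Lipschitz. We extend $\delta$ and $\mu_i$ to arbitrary $[0,1]$-valued reward functions by identifying $f$ with $r(f,\cdot)$. This space is complete.

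Let $P$ be the average of the $k$ marginals on $\mathcal X$. One sample from each distribution suffices to simulate a draw from $P$.

A distribution is *realizable* if the infimum of the error over $\mathcal A$ is zero. We use two results from [BHM+21, Lemma 4.3 and Theorem 1.9]. In each, $h_b$ maps $b$ labeled points to a pure decision.

- **(F1)** If $\mathcal A$ has no infinite Littlestone tree, some learner satisfies $\mathbb P(\mathrm{err}(h_b)=0)\to1$ on every realizable distribution.
- **(F2)** If $\mathcal A$ has no infinite VCL tree, some learner satisfies $\mathbb E\,\mathrm{err}(h_b)=O(1/b)$ on every realizable distribution. The constant may depend on the distribution.

The following lemma, proved in Appendix A, lets us apply them to (DR).

**Lemma 2.1 (Attainment).** *Suppose $\mathcal A$ has no infinite VCL tree. On every instance there is a pure decision $f^*$ in the $\delta$-closure of $\mathcal A$ with $\mu_{\rm DR}(f^*)=\mu^*$. In particular, the law of $(X,f^*(X))$ with $X\sim P$ is realizable.*

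## 3 Non-adaptive strategies

Both strategies in this section sample all distributions equally and output pure decisions. Proofs are in Appendices A and B.

### 3.1 Uniform exploration with voting (UEV)

An infinite class may contain decisions with arbitrarily small positive gaps, which empirical rewards cannot rule out. UEV therefore accepts a decision only if most blocks of data reproduce it.

> **Algorithm 1: UEV.** Parameters: $B\in\mathbb N$ and $\eta>0$. Set $n=\lfloor T/(2k)\rfloor$ and $N=\lfloor n/B\rfloor$.
> 1. Draw $N$ blocks of $B$ points from $P$. Draw a separate test sample of size $n$ from each $Q_i$, with empirical rewards $\hat\mu_i$.
> 2. For $b\in[B]$ and $j\in[N]$, let $\mathcal L_{b,j}$ list the outputs of the learner in (F1) on all $2^b$ labelings of the first $b$ points of block $j$.
> 3. A *committee of level $b$* is a family $(g_j)_{j\in I}$ with $|I|\ge3N/4$ and $g_j\in\mathcal L_{b,j}$, whose members agree on all test points. Its score is $\min_i\hat\mu_i(g_j)-4\eta b$.
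> 4. Output the pointwise majority vote of a committee with the highest score, or the constant $0$ if there is no committee.

**Theorem 3.1 (UEV error probability).** *Suppose $\mathcal A$ has no infinite Littlestone tree, and let $\psi(T)=o(T)$. For a choice of $B$ and $\eta$ depending only on $T$ and $\psi$, every instance satisfies*

$$
\mathbb P(\Delta(A_T)>0)\le e^{-\psi(T)}\quad\text{for all sufficiently large }T.
$$

### 3.2 Anchored uniform exploration (AUE)

We replace the single cover of [HJ23] by a sequence of covers, which need only approximate one optimum.

A *cover scheme* constructs, for each $j\ge1$, a nonempty set $\mathcal N_j$ of decisions from $3\cdot8^j$ fresh samples of each distribution. We require that $\log|\mathcal N_j|\le\kappa2^j$ for a known constant $\kappa$. We also require that on every instance, some $f^*$ with $\mu_{\rm DR}(f^*)\ge\mu^*$ satisfies

$$
\mathbb E\Lambda<\infty,\qquad\text{where }\Lambda:=\max\Big\{1,\ \sup_{j\ge1}4^j\delta(f^*,\mathcal N_j)\Big\}.
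$$

**Lemma 3.2 (Covers).** *Every class with no infinite VCL tree has a cover scheme consisting of pure decisions.*

> **Algorithm 2: Anchoring.** Parameters: $n\in\mathbb N$ and $K\ge6$. Set $J=\lfloor0.3\log_2n\rfloor$.
> 1. Construct $\mathcal N_1,\dots,\mathcal N_J$. Draw a pilot sample of size $J8^J$ from each distribution, giving empirical versions $\tilde\mu_i$ and $\tilde\delta$.
> 2. Define $\rho(f,g)=\tilde\delta(f,g)+4^{-J}$ and $c(f)=\max_{j\le J}4^j\min_{g\in\mathcal N_j}\rho(f,g)$.
> 3. Let the anchor $f_0$ maximize $\min_i\tilde\mu_i(f)-2^{-J}c(f)$ over $\mathcal N_J$. Set $\pi(f_0)=0$, and $\pi(f)=(c(f)\rho(f,f_0))^{1/4}$ for the other $f\in\mathcal N_J$.
> 4. Draw $n$ new samples from each distribution, with empirical rewards $\hat\mu_i$. For $f\in\mathcal N_J$, return
> $$s_i(f)=\hat\mu_i(f)-\hat\mu_i(f_0)-9K\pi(f)/\sqrt n .$$

Steps 1–3 use $o(n)$ samples. From now on, write

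$$
\theta_i:=\mu_i(f_0),\qquad V(x):=\max_{f\in\mathcal N_J}\min_i\,(x_i+s_i(f))\quad(x\in\mathbb R^k).
$$

The learner knows $s$ and $V$. The next result says that only $\theta$ remains to be learned.

**Proposition 3.3 (Reduction to $k$ means).** *For every $\eta>0$ there is $K=K(k,\kappa,\eta)$ with the following property. On every instance there are random variables $D_n\ge0$ with $\limsup_n\sqrt n\,\mathbb ED_n\le\eta$ such that*

$$
V(\theta)\ge\mu^*-D_n\qquad\text{and}\qquad\mu_i(f)\ge\theta_i+s_i(f)-D_n\quad\text{for all }f\in\mathcal N_J,\ i\in[k].
$$

AUE runs Algorithm 2 with the largest $n$ that the budget allows and outputs

$$
A_T=\operatorname*{argmax}_{f\in\mathcal N_J}\Big\{\min_i\hat\mu_i(f)-9K\pi(f)/\sqrt n\Big\}.
$$

This is uniform exploration with a penalty for leaving the anchor.

**Theorem 3.4 (AUE regret).** *Given a cover scheme and $\eta>0$, AUE with a suitable $K$ satisfies, on every instance,*

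$$
\limsup_{T\to\infty}\sqrt T\,\mathbb E\Delta(A_T)\le m_k\sqrt k+\eta .
$$

*Hence $C^{\rm na}(\mathcal A,k)\le m_k\sqrt k$ whenever $\mathcal A$ has no infinite VCL tree.*

## 4 Adaptive strategies

AUE pays for estimation error twice. Overestimating some $\theta_i$ leaves that distribution underserved, and underestimating one gives it too much weight. Adaptive sampling can reduce this cost. Proofs are in Appendix C.

### 4.1 Resampling the worst case

> **Algorithm 3: Worst-case resampling.** Parameters: $\gamma\in(0,1)$ and $R\in\mathbb N$.
> 1. Spend at most $\gamma T$ samples on Algorithm 2. Set $n'=\lfloor(1-\gamma)T/(k+R)\rfloor$.
> 2. For each $i$, let $Y_i$ be the average reward of $f_0$ on $n'$ fresh samples from $Q_i$.
> 3. For $t=1,\dots,R$, solve the zero-sum game with payoffs $Y_i+s_i(f)$. Let $p_t$ and $w_t$ be optimal mixed strategies for the maximizer $f$ and the minimizer $i$. Draw $i_t\sim w_t$, and replace $Y_{i_t}$ by an estimate from $n'$ fresh samples.
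> 4. Output $\frac1R\sum_t\sum_fp_t(f)f$.

**Theorem 4.1 (Resampling regret).** *If $\mathcal A$ has no infinite VCL tree, then for every $R\ge1$,*

$$
C(\mathcal A,k)\le\sqrt{\frac{k+R}{2}}\left(\sqrt{\log(2k+2R)}+\sqrt{\log(2+2k/R)}\right).
$$

*For $R=\lceil k/\log k\rceil$, the right side is $(1+o(1))\sqrt{k\log k/2}$ as $k\to\infty$.*

### 4.2 Pure decisions

Algorithm 3 relies on mixing decisions. Part of its gain remains available without mixing, by re-estimating the few means whose posteriors have heavy tails.

**Theorem 4.2 (Adaptive regret with pure outputs).** *If $\mathcal A$ has no infinite VCL tree, then $C^{\rm pure}(\mathcal A,k)\le(1+o(1))\sqrt{k\log k}$, where the $o(1)$ term depends only on $k$.*

## 5 Lower bounds

Any infinite Littlestone tree can encode a hard $k$-dimensional estimation problem at infinitely many scales within one instance. Appendix D uses this to prove the following.

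**Theorem 5.1 (Lower bounds on a fixed instance).** *If $\mathcal A$ has an infinite Littlestone tree, then*

$$
C(\mathcal A,k)\ge\tfrac12m_k\sqrt k\qquad\text{and}\qquad C^{\rm na}(\mathcal A,k)\ge(1-o(1))\sqrt{2k\log k},
$$

*where the $o(1)$ term depends only on $k$.*

### 5.1 The four rates

**Theorem 5.2 (Classification).** *For every $k\ge2$, exactly one of the following holds.*

1. *$\mathcal A$ is finite. Some strategy has exponentially decaying regret on every instance. Every strategy has regret at least $2^{-T}/6$ infinitely often on some instance.*
2. *$\mathcal A$ is infinite and has no infinite Littlestone tree. For every $\psi(T)=o(T)$, some strategy has regret eventually at most $e^{-\psi(T)}$ on every instance. No strategy has exponentially decaying regret on every instance.*
3. *$\mathcal A$ has an infinite Littlestone tree but no infinite VCL tree. Then*
$$\tfrac12m_k\sqrt k\le C(\mathcal A,k)\le C^{\rm na}(\mathcal A,k)\le m_k\sqrt k .$$
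4. *$\mathcal A$ has an infinite VCL tree. For every $\varphi(T)\to0$, every strategy has regret at least $\varphi(T)$ infinitely often on some instance.*

The parts not covered by earlier theorems are proved in Appendix E.

### 5.2 Adaptive v.s. non-adaptive

Theorems 3.4, 4.1, 4.2 and 5.1 give the following comparison.

**Corollary 5.3 (Sharp constants).** *As $k\to\infty$, uniformly over the classes in case 3,*

$$
C=(1+o(1))\sqrt{\tfrac12k\log k},\qquad C^{\rm pure}\le(1+o(1))\sqrt{k\log k},\qquad C^{\rm na}=(1+o(1))\sqrt{2k\log k}.
$$

Among non-adaptive strategies with pure outputs, equal allocation is therefore asymptotically optimal. Adaptive sampling reaches the same guarantee with asymptotically at most half as many samples. When randomized classifiers are allowed as well, the fraction is exactly one quarter.

## 6 Extending to proper learning and general rewards

The proofs of Proposition 3.3 and Theorem 3.4 use only a cover scheme and rewards in $[0,1]$. AUE outputs a member of a cover, so it is proper whenever the covers lie in $\mathcal A$. Appendix E checks the following two cases.

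**Corollary 6.1 (Proper learning).** *For every $\eta>0$, a proper non-adaptive strategy satisfies $\limsup_T\sqrt T\,\mathbb E\Delta(A_T)\le m_k\sqrt k+\eta$ on every instance in each of these settings:*

1. *$\mathcal A$ is a class of binary classifiers with finite VC dimension.*
2. *$\mathcal A\subset\mathbb R^d$ is compact, and $r(a,z)\in[0,1]$ is measurable in $z$ and Lipschitz in $a$, uniformly in $z$.*

The factor $d$ in the minimax bound $\Omega(dk/\epsilon^2)$ for proper learning is thus absent from the leading term on any fixed instance.

## 7 Discussion

On fixed instances, the class selects one of four rates. In the square-root case, the number of distributions determines the constant up to a factor of two.

The guarantees are asymptotic. The budget at which they take effect depends on the instance and the class, as the minimax lower bounds require. Our strategies are also not designed to be computationally efficient.

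Two constants remain open. For fixed $k$, we locate $C(\mathcal A,k)$ only within a factor of two. For large $k$, we locate $C^{\rm pure}(\mathcal A,k)$ only within a factor of $\sqrt2$.

## A Attainment and voting

### A.1 Proof of Lemma 2.1

Take $a_n\in\mathcal A$ with $\mu_{\rm DR}(a_n)\to\mu^*$. After passing to a subsequence, $a_n$ converges weakly in $L^2(P)$ to a function $g$ with values in $[0,1]$. Let $E=\{0<g<1\}$.

For every $m$ and $y\in\{0,1\}^m$,

$$
\prod_{t\le m}\mathbb I\{a_n(x_t)=y_t\}\ \longrightarrow\ \prod_{t\le m}g(x_t)^{y_t}(1-g(x_t))^{1-y_t}
$$

weakly in $L^2(P^m)$, since the sequence is bounded and converges against product test functions. The limit is positive on $E^m$. Hence the tuples in $E^m$ on which no $a_n$ realizes $y$ form a null set.

If $P(E)>0$, almost every i.i.d. sequence from $P(\cdot\mid E)$ therefore has all its finite prefixes shattered by $\mathcal A$. Placing consecutive blocks of this sequence at consecutive depths gives an infinite VCL tree, a contradiction.

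So $g$ is binary almost everywhere, and

$$
\int|a_n-g|\,dP=\int\big(a_n(1-2g)+g\big)\,dP\to0 .
$$

Since $\delta(a_n,g)\le k\int|a_n-g|\,dP$, we may take $f^*=g$. ∎

### A.2 Proof of Theorem 3.1

We may assume $\psi(T)\ge\sqrt T$. With $u=\psi(T)/T$, choose

$$
B=\lceil\min\{u^{-1/2},\log T\}\rceil,\qquad\eta=u^{1/4}.
$$

Then $B\to\infty$ and $\eta\to0$, while $N/\psi(T)$ and $n\eta^2/\psi(T)$ tend to infinity. The lists contain $\mathrm{poly}(T)$ functions in total.

Fix an instance, and identify functions at $\delta$-distance zero. By (F1) and Lemma 2.1, some $b^*$ satisfies $\mathbb P(f^*\in\mathcal L_{b^*,1})\ge7/8$.

For $b\le b^*$, let

$$
\mathcal G_b=\{f:\mathbb P(f\in\mathcal L_{b,1})\ge2^{-b}/20\}.
$$

This set is finite, since a list has at most $2^b$ members, and it does not depend on $T$.

Call two level-$b$ lists a *bad pair* if they contain members $g$ and $g'$, respectively, such that either $g=g'\notin\mathcal G_b$ or $0<\delta(g,g')\le\eta_b$. For independent lists, the first possibility has probability at most $1/20$, by conditioning on one list. The lists are finite, so we can fix $\eta_b>0$ for which the second also has probability at most $1/20$.

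For large $T$, the following three events hold together with probability at least

$$
1-\mathrm{poly}(T)e^{-n\eta^2}-(b^*+1)e^{-N/200}\ \ge\ 1-e^{-\psi(T)}.
$$

1. Every listed $g$ has $|\hat\mu_i(g)-\mu_i(g)|\le\eta$ for all $i$. Any two listed functions that agree on the test points are within distance $\eta$.
2. At least $3N/4$ of the level-$b^*$ lists contain $f^*$.
3. At each level $b\le b^*$, at most $N^2/5$ ordered pairs of distinct lists are bad.

The first two follow from Hoeffding's inequality and a union bound. The third follows from McDiarmid's inequality, since the count has mean at most $N^2/10$ and one list changes it by at most $2N$.

Work on these events. The copies of $f^*$ almost surely form a committee, with score at least $\mu^*-\eta-4\eta b^*$. Let the winning committee have level $b$ and index set $I$, and let $g$ be one of its members. Wherever $A_T\ne g$, at least half of the members differ from $g$. Hence $\delta(A_T,g)\le2\eta$, and

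$$
\mu_{\rm DR}(A_T)\ge\min_i\hat\mu_i(g)-3\eta\ge\mu^*+4\eta(b-b^*-1).\tag{A.1}
$$

If $b>b^*$, this gives $\Delta(A_T)=0$.

Suppose $b\le b^*$, and let $T$ be large enough that $\eta\le\eta_b$. Two members then come from a bad pair of lists unless they equal the same element of $\mathcal G_b$. If no element of $\mathcal G_b$ held a strict majority, each member would have at least $|I|/2$ bad partners. That would give at least $9N^2/32>N^2/5$ bad pairs.

So $A_T\in\mathcal G_b$, and (A.1) gives $\Delta(A_T)\le4\eta b^*$. For large $T$, this is smaller than every positive gap in the finite set $\bigcup_{b\le b^*}\mathcal G_b$. Thus $\Delta(A_T)=0$. ∎

## B Covers and anchoring

### B.1 Proof of Lemma 3.2

Draw $m=8^j$ points $X_1,\dots,X_m$ from $P$. For a labeling $y\in\{0,1\}^m$, run the learner in (F2) sequentially, predicting $y_t$ from $X_t$ and the first $t-1$ labeled points. Call $y$ *plausible* if the learner makes at most $2^j/j$ mistakes.

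Given the points, a labeling is determined by its set of mistakes. So there are at most $(m+1)^{2^j/j}\le9^{2^j}$ plausible labelings, and at least one. List the outputs of $h_m$ on them, and let $\mathcal N_j$ be the union of three independent lists. Then $\log|\mathcal N_j|\le3\cdot2^j$.

Take $f^*$ from Lemma 2.1. By (F2), its labeling causes $O(j)$ mistakes in expectation, so it is implausible with probability $O(j^22^{-j})$. The output on this labeling has expected distance $O(8^{-j})$ from $f^*$. This distance exceeds $4^{-j}$ with probability $O(2^{-j})$.

Therefore $\mathbb P(\delta(f^*,\mathcal N_j)>4^{-j})=O(j^68^{-j})$. Since $\delta\le1$,

$$
\mathbb E\Lambda\le1+\sum_j4^j\,O(j^68^{-j})<\infty.\qquad∎
$$

### B.2 Proof of Proposition 3.3

Let $n$ be large. Note that $8^J\le n$, $\sqrt n\,4^{-J}\to0$, $c\ge1$ and $4^{-J}\le\rho\le2$. Also, $\rho$ satisfies the triangle inequality.

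Let $G$ be the event that, for all $f,g\in\bigcup_{j\le J}\mathcal N_j$ and all $i$,

$$
|\tilde\mu_i(f)-\mu_i(f)|\le2^{-J},\qquad\delta(f,g)\le2\rho(f,g),\qquad\rho(f,g)\le2\delta(f,g)+2\cdot4^{-J}.
$$

By the Hoeffding and multiplicative Chernoff bounds, each condition fails with probability $e^{-\Omega(J2^J)}$. There are $e^{O(2^J)}$ conditions, so $\mathbb P(G^c)=o(n^{-1/2})$.

**Step 1: chaining from the anchor.** Condition on covers and a pilot sample for which $G$ holds. Write $e_i=\hat\mu_i-\mu_i$. A *link of level $j$* is a pair in $\mathcal N_j\times(\mathcal N_{j-1}\cup\{f_0\})$, where $\mathcal N_0=\emptyset$. There are at most $2e^{2\kappa2^j}$ of them.

For a link $(g,g')$ with $\rho=\rho(g,g')$, the reward difference lies in $[-1,1]$ and has variance at most $2\rho$. Since $2^j/n\le\rho$, Bernstein's inequality gives, for $t\ge6$,

$$
\mathbb P\Big(\sqrt n\,|e_i(g)-e_i(g')|>t\sqrt{2^j\rho}\Big)\le2\exp\Big(-\frac{t^22^j}{4+4t/3}\Big)\le2e^{-t2^{j-1}}.
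$$

By integration, the overshoot $\big(\sqrt n|e_i(g)-e_i(g')|-K\sqrt{2^j\rho}\big)_+$ has mean at most $4e^{-K2^{j-1}}$. Let $W$ be the sum of the overshoots over all links and all $i$. For a large enough $K=K(k,\kappa,\eta)$,

$$
\mathbb E[W\,\mathbb I_G]\le8k\sum_{j\ge1}e^{(2\kappa-K/2)2^j}\le\eta .
$$

We claim that for all $f\in\mathcal N_J$ and all $i$,

$$
\sqrt n\,|e_i(f)-e_i(f_0)|\le9K\pi(f)+W.\tag{B.1}
$$

Let $f\ne f_0$, and put $c=c(f)$, $\rho=\rho(f,f_0)$ and $x=\sqrt{c/\rho}\ge1/\sqrt2$. If $x\ge2^J$, the single level-$J$ link $(f,f_0)$ suffices, because $\sqrt{2^J\rho}\le\pi(f)$.

Otherwise choose $j\in[J]$ with $x\le2^j\le3x$. Let $g_l$ be a $\rho$-nearest point to $f$ in $\mathcal N_l$, with $g_J=f$. We have $\rho(g_j,f_0)\le\rho+c4^{-j}$ and $\rho(g_l,g_{l-1})\le5c4^{-l}$. Along the chain $f_0,g_j,\dots,g_J$, the coefficients of $K$ therefore sum to at most

$$
\sqrt{2^j(\rho+c4^{-j})}+\sum_{l>j}\sqrt{5c2^{-l}}\le\sqrt{2^j\rho}+7\sqrt{c2^{-j}}\le(\sqrt3+7)\pi(f).
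$$

This proves (B.1). By the definition of $s$, on $G$ we obtain

$$
\mu_i(f)-\frac{18K\pi(f)+W}{\sqrt n}\le\theta_i+s_i(f)\le\mu_i(f)+\frac W{\sqrt n}.\tag{B.2}
$$

**Step 2: a nearly optimal decision has vanishing penalty.** Define

$$
\Gamma_n=\min_{f\in\mathcal N_J}\big\{\sqrt n\,\Delta(f)+18K\pi(f)\big\}.
$$

We show that $\mathbb E[\Gamma_n\mathbb I_G]\to0$.

Suppose a reward function $g$ satisfies $\delta(g,\mathcal N_j)\le\lambda4^{-j}$ for all $j$, where $\lambda\ge1$. Its $\delta$-nearest point $g^J\in\mathcal N_J$ has $\delta(g^J,\mathcal N_j)\le2\lambda4^{-j}$ for $j\le J$. Thus, on $G$,

$$
c(g^J)\le6\lambda,\qquad\mu_{\rm DR}(g^J)\ge\mu_{\rm DR}(g)-\lambda4^{-J}.\tag{B.3}
$$

Taking $g=f^*$ shows that $\Gamma_n\mathbb I_G$ is at most a constant times $\Lambda$. By dominated convergence, it suffices to prove almost sure convergence. For this purpose, realize the runs for all $n$ on one probability space, with the same sequence of covers. Fix an outcome with $\Lambda<\infty$.

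On $G$, comparing the anchor with $(f^*)^J$ in Step 3 of Algorithm 2 gives

$$
\mu_{\rm DR}(f_0)-2^{-J}c(f_0)\ge\mu^*-9\Lambda2^{-J}.\tag{B.4}
$$

If $c(f_0)\ge9\Lambda$, then $\Delta(f_0)=0$ and $\Gamma_n=0$.

Now consider any infinite sequence of $n$ along which $G$ holds and $c(f_0)<9\Lambda$. For each fixed $j$, all but finitely many of these anchors lie within $18\Lambda4^{-j}$ of the finite set $\mathcal N_j$. The anchors are therefore totally bounded, so a subsequence converges to a reward function $g$.

This limit satisfies $\delta(g,\mathcal N_j)\le18\Lambda4^{-j}$ for all $j$, and $\mu_{\rm DR}(g)\ge\mu^*$ by (B.4). Along the subsequence, (B.3) and the definition of $G$ give

$$
\sqrt n\,\Delta(g^J)\to0,\qquad c(g^J)\le108\Lambda,\qquad\rho(g^J,f_0)\to0 .
$$

Hence $\Gamma_n\to0$ along it. Every such sequence has a subsequence of this kind, so $\Gamma_n\mathbb I_G\to0$.

**Step 3: conclusion.** Set $D_n=(W+\Gamma_n)/\sqrt n$ on $G$, and $D_n=2$ otherwise. On $G$, both required inequalities follow from (B.2). Off $G$, they follow from $s_i(f)\le1$ and $s_i(f_0)=0$. Finally, $\limsup_n\sqrt n\,\mathbb ED_n\le\eta$. ∎

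### B.3 Proof of Theorem 3.4

Proposition 3.3 implies that every $f\in\mathcal N_J$ satisfies

$$
\Delta(f)\le\Big(V(\theta)-\min_i(\theta_i+s_i(f))\Big)_++2D_n.\tag{B.5}
$$

If $f$ attains the maximum in $V(x)$, then

$$
\min_i(\theta_i+s_i(f))\ge V(x)-\max_i(x_i-\theta_i).\tag{B.6}
$$

AUE outputs a maximizer for $x=\theta+\xi$, where $\xi_i=\hat\mu_i(f_0)-\theta_i$. Since $V(\theta+\xi)\ge V(\theta)+\min_i\xi_i$, we get

$$
\Delta(A_T)\le\max_i\xi_i-\min_i\xi_i+2D_n .
$$

The anchor is independent of the last sample. Given $f_0$, the $\xi_i$ are independent centered averages of $[0,1]$-valued variables with standard deviations $\sigma_i\le1/2$.

The $L^1$ Berry–Esseen theorem [CGS11] bounds the Wasserstein distance from $\sqrt n\,\xi_i$ to $N(0,\sigma_i^2)$ by an absolute constant times $\beta_i/(\sigma_i^2\sqrt n)$. Here $\beta_i\le\sigma_i^2$ is the third absolute central moment, and the case $\sigma_i=0$ is trivial.

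Adding independent centered noise can only increase an expected maximum. So both $\mathbb E\max_i\xi_i$ and $\mathbb E\max_i(-\xi_i)$ are at most $m_k/(2\sqrt n)+O(k/n)$. Since $n=(1-o(1))T/k$, the theorem follows by using $\eta/(2\sqrt k)$ in Proposition 3.3. ∎

## C Proofs of Section 4

Classification rewards are affine in the decision. Hence (B.5) also holds for mixtures of members of $\mathcal N_J$, with $s$ extended linearly.

Both strategies spend a fraction $\gamma$ of the budget on anchoring, which gives $\limsup_T\sqrt T\,\mathbb ED_n\le\eta\sqrt{k/\gamma}$. We may take $\gamma$, and then $\eta$, arbitrarily small. It therefore suffices to condition on the output of Algorithm 2 and bound the first term in (B.5). We call this term the *loss*.

### C.1 Proof of Theorem 4.1

Let $\xi^t=Y-\theta$ at the start of round $t$, and let $v_t$ be the value of that round's game. Optimality of $p_t$ and of $w_t$ gives, respectively,

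$$
\min_i(\theta_i+s_i(p_t))\ge v_t-\max_i\xi_i^t,
$$

$$
v_t=\max_f\sum_iw_{t,i}(\theta_i+\xi_i^t+s_i(f))\ge V(\theta)+\sum_iw_{t,i}\xi_i^t .
$$

Let $\zeta_1,\dots,\zeta_{k+R}$ be the errors of all the estimates, in order of creation. By Hoeffding's lemma, each is conditionally sub-Gaussian with parameter $\sigma=1/(2\sqrt{n'})$. Since the minimum is concave and $i_t\sim w_t$, the expected loss is at most

$$
\mathbb E\max_l|\zeta_l|+\mathbb E\,\frac1R\sum_{t=1}^R|\xi^t_{i_t}|.
$$

The first term is at most $\sigma\sqrt{2\log(2k+2R)}$.

An estimate is discarded as soon as it is selected, so the second term averages $R$ distinct errors. Denote this term by $S$. Jensen's inequality gives, for every $\lambda>0$,

$$
e^{\lambda S}\le\frac1R\sum_{l=1}^{k+R}\mathbb Ee^{\lambda|\zeta_l|}\le(2+2k/R)\,e^{\lambda^2\sigma^2/2}.
$$

Optimizing $\lambda$ gives $S\le\sigma\sqrt{2\log(2+2k/R)}$. Substituting the value of $n'$ completes the proof. ∎

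### C.2 Proof of Theorem 4.2

The anchor is pure, so its reward under $Q_i$ is a coin with bias $\theta_i$. Let $L=\lceil\log k\rceil$. We toss each coin $n'$ times, obtaining averages $Y_i$. We then *refine* at most $k/L^2$ coins, tossing each another $Ln'$ times. The total is at most $n'k(1+1/L)$. Put $\sigma=1/(2\sqrt{n'})$.

There are finitely many deterministic rules for choosing tosses and an output in $\mathcal N_J$. By the minimax theorem, it suffices to bound the Bayes loss under every finitely supported prior on $\theta\in[0,1]^k$. Rounding $s$ to multiples of $1/T$ costs $O(1/T)$ and leaves countably many games, so the minimax rule can be chosen measurably.

Fix a prior. With $\lambda=\sqrt{\log k}/\sigma$, define

$$
M_i=\mathbb E\big[\cosh(\lambda(\theta_i-Y_i))\mid\text{all tosses so far}\big].
$$

While the budget permits, refine any unrefined coin with $M_i>L^3\sqrt k$. Then draw $\theta'$ from the posterior, and output a maximizer for $V(\theta')$.

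The pairs $(\theta,\text{data})$ and $(\theta',\text{data})$ have the same law, so $\mathbb EV(\theta')=\mathbb EV(\theta)$. For outputs in $\mathcal N_J$, the expression inside the positive part in (B.5) is nonnegative. By (B.6), the Bayes loss is thus at most $\mathbb E\max_i|\theta'_i-\theta_i|$.

Each $M_i$ is a nonnegative martingale over the refinement steps, with mean at most $e^{\lambda^2\sigma^2/2}=\sqrt k$. By the maximal inequality, it ever crosses the threshold with probability at most $L^{-3}$.

Let $F$ be the event that the procedure ends with an unrefined coin above the threshold. On $F$, more than $k/L^2$ coins have crossed it. Markov's inequality gives $\mathbb P(F)\le1/L$.

There are three contributions to the expected maximum.

- **Unrefined coins, off $F$.** Given the data, $\theta$ and $\theta'$ are independent, so $\mathbb E[e^{\lambda|\theta_i'-\theta_i|}\mid\text{data}]\le(2M_i)^2\le4L^6k$. These coins contribute at most $\lambda^{-1}\log(4L^6k^2)=(2+o(1))\sigma\sqrt{\log k}$.
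- **Refined coins.** Compare both $\theta_i$ and $\theta'_i$ with the average of the $Ln'$ new tosses. These coins contribute at most $2\sigma\sqrt{2\log(2k)/L}$.
- **The event $F$.** Compare both vectors with $Y$ and apply Cauchy–Schwarz. The contribution is at most $2\big(\mathbb P(F)\,\mathbb E\max_i|Y_i-\theta_i|^2\big)^{1/2}=O\big(\sigma\sqrt{\log k/L}\big)$.

The total is $(2+o(1))\sigma\sqrt{\log k}=(1+o(1))\sqrt{\log k/n'}$, as required. ∎

## D Proof of Theorem 5.1

### D.1 A coin problem

Let $0<\eta\le1/8$, and let $p\in[\frac12,\frac12+\eta]^k$ be known. In this appendix, $\theta\in\mathbb R^k$ denotes an unknown local parameter, and coin $i$ has bias $p_i+\theta_i/(2\sqrt n)$. A learner makes at most $nk$ adaptive tosses and outputs $t\in\mathbb R^k$ with $\sum_it_i=0$. Its loss is

$$
\ell(t,\theta)=\bar\theta+\max_i(t_i-\theta_i)\ge0 .
$$

Say that a finite set $\Theta\subset\mathbb R^k$ *forces loss $\alpha$* if there are $\eta$ and $L<\infty$ with the following property. For all large $n$ and all $p$, some prior on $\Theta$ gives every learner $\mathbb E\min\{L,\ell\}\ge\alpha$.

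**Lemma D.1.**

1. *For every $\alpha<m_k$, some finite set forces loss $\alpha$.*
2. *Fix $\beta\in(0,2)$ and put $\lambda=\beta\sqrt{2\log k}$. For all large $k$, some finite set of zero-sum vectors in $\lambda\mathbb Z^k$ forces loss $\lambda(1-1/k)$ on non-adaptive learners with outputs in $\lambda\mathbb Z^k$.*

*Proof of part 1.* We begin with a continuous prior. Give the biases independent $\mathrm{Beta}(\eta np_i,\eta n(1-p_i))$ laws, so that $\mathbb E\theta_i^2\le1/\eta$.

Whatever the sampling rule, the posteriors are independent Beta laws. Their parameter sums $\nu_i$ satisfy $\nu_i\ge\eta n$ and $\sum_i\nu_i\le(1+\eta)nk$. Their means $\hat p_i$ satisfy $\mathbb E(\hat p_i-p_i)^2\le1/(4\eta n)$. So with probability $1-o(1)$, all $\hat p_i$ lie within $2\eta$ of $1/2$.

A standardized Beta law tends to $N(0,1)$ as its parameter sum grows, uniformly over means in $[1/4,3/4]$. On the event above, the centered posterior of $\theta$ is therefore within $o(1)$, in bounded Lipschitz distance, of the law of $\sigma Z:=(\sigma_iZ_i)_i$. Here $Z$ is standard Gaussian and $\sigma_i^2=4n\hat p_i(1-\hat p_i)/\nu_i$. We have $\sigma_i\le\eta^{-1/2}$, and convexity of $x^{-1/2}$ gives

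$$
\bar\sigma\ge\sqrt{(1-16\eta^2)/(1+\eta)}.
$$

If $\hat\theta$ is the posterior mean, then $\ell(t,\theta)=\ell(b,\theta-\hat\theta)$ for a zero-sum vector $b$ determined by $t$ and $\hat\theta$. The function $(b,\sigma)\mapsto\mathbb E\ell(b,\sigma Z)$ is convex and invariant under simultaneous permutations of the coordinates. Averaging over permutations yields

$$
\mathbb E\ell(b,\sigma Z)\ge\mathbb E\ell(0,\bar\sigma Z)=\bar\sigma m_k .
$$

Next we truncate. We have $|\ell(b,\sigma Z)-\max_ib_i|\le H:=2\eta^{-1/2}\|Z\|_\infty$. If $\max_ib_i\le L/2$, truncation at $L$ costs at most $\mathbb E(H-L/2)_+$. Otherwise the truncated expectation is at least $L/2-\mathbb EH$. Choose $\eta$ small and then $L$ large. The truncated Bayes loss then exceeds $\alpha$ by a fixed margin for all large $n$, uniformly in $p$ and the learner.

Finally, round $\theta$ to the nearest point of $\Theta=h\mathbb Z^k\cap[-U,U]^k$. Except with probability $k/(\eta U^2)$, each coordinate moves by at most $h$. In that case the loss changes by at most $2h$. For large $n$, the two laws of the transcript also have KL divergence $O(kh^2)$, by the chain rule.

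By Pinsker's inequality, rounding changes the truncated Bayes loss by

$$
O\big(h+Lh\sqrt k+Lk/(\eta U^2)\big).
$$

This is smaller than the margin for suitable $h$ and $U$.

*Proof of part 2.* Let $b_1,\dots,b_{k-1}$ be independent fair bits. Set $\theta_i=\lambda b_i$ for $i<k$, and $\theta_k=-\lambda\sum_ib_i$. Every zero-sum $t\in\lambda\mathbb Z^k$ other than $\theta$ has $\ell(t,\theta)\ge\lambda$. Choose $\eta$ so that

$$
\tau:=\frac{\beta^2(1+\eta)}{4(1-4\eta^2)}<1 .
$$

At least $\eta k/(1+\eta)-1$ of the first $k-1$ coins receive at most $(1+\eta)n$ tosses. The optimal guess of a bit from its own coin thresholds the number of heads. By the central limit theorem, each of these bits has error probability at least $\Phi(-\sqrt{2\tau\log k})-o(1)$ as $n\to\infty$, uniformly in $p$. Here $\Phi$ is the Gaussian distribution function.

Since $\Phi(-\sqrt{2\tau\log k})=k^{-\tau+o(1)}$, independence shows that all bits can be recovered from the first $k-1$ coins with probability at most $\exp(-k^{(1-\tau)/2})$, for large $k$ and then large $n$.

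Revealing $\sum_ib_i$ makes the last coin redundant. This sum takes $k$ values, so revealing it multiplies the success probability by at most $k$. Thus $\mathbb P(t=\theta)\le1/k$ for large $k$, and we take $L=\lambda$. ∎

### D.2 Embedding the coin problem in a Littlestone tree

Let $\Theta=\{\theta^1,\dots,\theta^M\}$ force loss $\alpha$, with parameters $\eta$ and $L$. Write $\theta_\perp=\theta-\bar\theta\mathbf 1$. We show that $C(\mathcal A,k)\ge\alpha\sqrt k/2$.

**The tree.** Call a subclass *rich* if it has an infinite Littlestone tree. If $\mathcal V$ is rich and $x\in\mathcal X$, then $\{a\in\mathcal V:a(x)=y\}$ is rich for some $y$. Indeed, if every finite path of the tree is realized with $a(x)=1$, take $y=1$. Otherwise some path is realized only with $a(x)=0$, and the subtree below it works for $y=0$.

Given a rich $\mathcal V$, let $x_1,\dots,x_M$ be the first points on the all-zero branch of its tree. For each $m$, the subclass with $a(x_m)=1$ and $a(x_l)=0$ for $l<m$ is rich. By the preceding observation, these labels extend to a pattern $z^m\in\{0,1\}^M$ whose subclass $\mathcal V_m$ is rich.

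The matrix $(z^m_l)$ is triangular with unit diagonal. Back substitution therefore gives vectors $v_1,\dots,v_M\in\mathbb R^k$ with

$$
\sum_lz_l^mv_l=-\theta^m_\perp\qquad\text{for all }m\in[M].\tag{D.1}
$$

Each $v_l$ is an integer combination of the $\theta^m_\perp$, so its coordinates sum to zero. Moreover, $\|v_l\|_\infty\le B$ for a constant $B\ge1$ that depends only on $\Theta$.

Let $x_*$ be the root of an infinite Littlestone tree for $\mathcal A$. Start from the rich class $\{a:a(x_*)=1\}$, and apply the construction recursively to each $\mathcal V_m$. A branch $\omega\in[M]^{\mathbb N}$ then determines points $x_{j,l}$ and vectors $v_{j,l}$, with those of level $j$ depending only on $\omega_1,\dots,\omega_{j-1}$. The points are distinct, because each is taken from a Littlestone tree of a class that is constant on all points of earlier levels and on $x_*$.

**The instances.** Fix a large integer $j_0$, and set

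$$
\epsilon_j=2^{-4^{j+j_0}},\qquad n_j=\frac1{4\epsilon_j^2},\qquad T_j=kn_j,\qquad w=\Big(1+MB\sum_j\epsilon_j\Big)^{-1}.
$$

Note that $\epsilon_{j+1}=\epsilon_j^4$. In the instance $\mathcal U_\omega$, every marginal puts mass $w$ on $x_*$ and mass $wB\epsilon_j$ on each $x_{j,l}$. The label probabilities are

$$
Q_i(y=1\mid x_{j,l})=\frac12+\frac{v_{j,l,i}}{2B},
$$

$$
Q_i(y=1\mid x_*)=\frac{1+\eta}2+\sum_j\epsilon_j\Big(\theta_i^{\omega_j}+\frac12\sum_lv_{j,l,i}\Big).
$$

For large $j_0$, the last probability lies in $[\frac12,\frac12+\eta]$, and this remains true if any terms of the series are omitted. So predicting $1$ at $x_*$ is best under every $Q_i$. Direct calculation gives

$$
\mu_i(f)\le c_0+w\sum_j\epsilon_j\Big(\theta_i^{\omega_j}+\sum_lf(x_{j,l})v_{j,l,i}\Big),
$$

where $c_0$ does not depend on $i$ or $f$, with equality when $f(x_*)=1$.

Members of $\mathcal A$ follow the branch to any finite depth. By (D.1), it follows that $\mu^*\ge c_0+w\sum_j\epsilon_j\bar\theta^{\omega_j}$.

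Fix a level $j$, and define the zero-sum vector

$$
t_j(f)=-\sum_lf(x_{j,l})v_{j,l}-\sum_{h<j}\frac{\epsilon_h}{\epsilon_j}\Big(\theta_\perp^{\omega_h}+\sum_lf(x_{h,l})v_{h,l}\Big).
$$

It depends only on $f$ and $\omega_1,\dots,\omega_{j-1}$. Levels beyond $j$ contribute $O(\epsilon_j^4)$ to the rewards. Hence, uniformly in $f$ and $\omega$,

$$
\Delta(f)\ge w\epsilon_j\big(\ell(t_j(f),\theta^{\omega_j})-O(\epsilon_j^3)\big).\tag{D.2}
$$

**A random branch.** Given $\omega_1,\dots,\omega_{j-1}$, put

$$
p=\frac{1+\eta}2\mathbf 1+\sum_{h<j}\epsilon_h\theta^{\omega_h}+\frac12\sum_{h\le j}\epsilon_h\sum_lv_{h,l}.
$$

Draw $\omega_j$ from the hard prior for the coin problem with parameters $(n_j,p)$.

Define $Q_i'$ by moving the mass of all levels beyond $j$ to $x_*$, and setting the label probability there to $p_i+\epsilon_j\theta_i^{\omega_j}$. It is within total variation distance $O(\epsilon_j^4)$ of $Q_i$. Since $T_j\epsilon_j^4\to0$, replacing every $Q_i$ by $Q_i'$ changes the law of a run with budget $T_j$ by $o(1)$.

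Given $\omega_1,\dots,\omega_{j-1}$, a sample from $Q_i'$ can be simulated with one toss of coin $i$, because $\epsilon_j=1/(2\sqrt{n_j})$. Any MDL strategy thus yields a learner for the coin problem, with output $t_j(A_{T_j})$. By (D.2), the functions

$$
g_j(\omega)=\mathbb E_{\mathcal U_\omega}\min\Big\{L,\frac{\Delta(A_{T_j})}{w\epsilon_j}\Big\}
$$

satisfy $\liminf_j\mathbb E_\omega g_j(\omega)\ge\alpha$.

Since $g_j\le L$, the reverse Fatou lemma gives a single branch $\omega$ with $\limsup_jg_j(\omega)\ge\alpha$. As $\epsilon_j=\frac12\sqrt{k/T_j}$, the fixed instance $\mathcal U_\omega$ satisfies

$$
\limsup_T\sqrt T\,\mathbb E\Delta(A_T)\ge w\alpha\sqrt k/2 .
$$

Letting $j_0\to\infty$ makes $w\to1$. Part 1 of Lemma D.1 now gives the first claim of Theorem 5.1.

For the second claim, use the set $\Theta$ from part 2. If the MDL strategy is non-adaptive, so is the simulated learner. If $f$ is pure, then $t_j(f)\in\lambda\mathbb Z^k$, since every $v_{h,l}$ lies in this lattice and every ratio $\epsilon_h/\epsilon_j$ with $h<j$ is an integer. Thus, for each $\beta<2$ and all large $k$,

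$$
C^{\rm na}(\mathcal A,k)\ge\frac\beta2\Big(1-\frac1k\Big)\sqrt{2k\log k}.\qquad∎
$$

## E Remaining proofs

### E.1 Proof of Theorem 5.2

Case 3 follows from Theorems 3.4 and 5.1. For the other lower bounds, take $Q_1=\dots=Q_k$, and view a decision as a randomized prediction.

**Case 1.** Uniform exploration has exponentially decaying regret, by Hoeffding's inequality and a union bound; see also [HJ23]. For the lower bound, put all mass on a point where two members of $\mathcal A$ disagree, with label probability $1/3$ or $2/3$. The likelihood ratio of $T$ samples lies in $[2^{-T},2^T]$, so the two regrets sum to at least $2^{-T}/3$. One of them is at least $2^{-T}/6$ infinitely often.

**Case 2.** The upper bound is Theorem 3.1. The lower bound is due to [HM26], and we include a short proof that covers randomized strategies.

Repeatedly split the current subclass at a point of disagreement and keep an infinite part. This gives distinct points $x_j$, labels $y_j$ and classifiers $a_j\in\mathcal A$ with $a_j(x_h)=y_h$ for $h<j$ and $a_j(x_j)\ne y_j$.

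Put mass $2^{-h}$ on $x_h$. Under $Q^0$ its label equals $y_h$ with probability $2/3$. Under $Q^j$ it equals $a_j(x_h)$ with probability $2/3$. In each case $\mu^*$ is the Bayes accuracy, and $\mathrm{KL}(Q^j\|Q^0)\le2^{-j}$.

If the regret tends to zero under $Q^j$, the prediction at $x_j$ differs from $y_j$ with probability tending to one. By data processing, this event has probability at least $\exp(-(1+o(1))2^{-j}T)$ under $Q^0$, where it costs $2^{-j}/3$. Since $j$ is arbitrary, the regret under $Q^0$ does not decay exponentially.

**Case 4.** By [BHM+21, Theorem 1.9], an infinite VCL tree forces arbitrarily slow rates even for one realizable distribution. Their lower bounds allow randomized learners. This covers a $[0,1]$-valued output $f$, since $\mathbb I\{f>U\}$ with $U$ uniform on $[0,1]$ has the same expected error. ∎

### E.2 Proof of Corollary 6.1

By Theorem 3.4, it suffices to give cover schemes contained in $\mathcal A$.

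Suppose first that $\mathcal A$ has VC dimension $d$. Draw $8^j$ points from each distribution, and let $\mathcal N_j$ contain one member of $\mathcal A$ for each labeling that $\mathcal A$ induces on them, as in [HJ23]. Sauer's lemma gives $|\mathcal N_j|\le(k8^j+1)^d$.

Take $f^*$ from Lemma 2.1, and fix $a\in\mathcal A$ within $4^{-j}/2$ of it. By the realizable VC bound, every member of $\mathcal A$ that agrees with $a$ on the sample is within $4^{-j}/2$ of $a$, except with probability $ke^{O(dj)-\Omega(2^j)}$. These probabilities remain summable after multiplication by $4^j$, so $\mathbb E\Lambda<\infty$.

In the Lipschitz setting, let $\mathcal N_j\subset\mathcal A$ be a smallest Euclidean $4^{-j}$-net, so that $\log|\mathcal N_j|=O(j)$. An optimum $f^*\in\mathcal A$ exists by compactness. For this optimum, $\Lambda$ is at most the larger of $1$ and the Lipschitz constant. ∎
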